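# Beyond Strength: On the Limits of Predicting Conditional Shift from Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Egami and Rothenhäusler (2024) use the observed shift in covariates to predict the strength of the unobserved conditional shift. Their justification is a central limit theorem (CLT) for a model in which $M$ small cells of the population receive i.i.d. random weights $W$. In that limit, the conditional shift is independent of every covariate mean, which suggests that nothing beyond its strength can be predicted.

We study how far the resulting prediction interval can be shortened. We assume bounded outcomes and weights and $\rho M$ target units, and we allow all procedures that know the model, including its cells. If the hidden effect modifiers are continuous given the covariates, the CLT interval is asymptotically shortest. If they have atoms, then under two non-degeneracy conditions it can be shortened for every admissible choice of cells. We prove a universal lower bound in which an inverse Fisher information replaces the variance of the weights. For continuous covariates and finitely many hidden types, each with conditional probability bounded below, we construct cells and a predictor that attain this bound as $M\to\infty$ and then $\rho\to\infty$. In that limit, the smallest possible ratio to the CLT length is exactly $\{\mathrm{Var}(W)I(W)\}^{-1/2}$, where $I(W)$ is the Fisher information for location. The ratio is always below one. It is zero for uniform or discrete weights, where the covariates recover the conditional shift together with its sign.

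## 1 Introduction

When an experimental finding is carried to a new site, the analyst typically sees the covariates of the new participants but none of their outcomes. Reweighting corrects for the change in the covariates. It leaves an error due to the change in outcomes given covariates, known as the conditional shift.

Jin, Egami and Rothenhäusler (2024), henceforth JER, found in two replication projects that a standardized measure of covariate shift usually exceeds the standardized conditional shift. They explain this through a random distribution shift model. In its CLT, one parameter governs the size of both shifts. Their prediction intervals are centered at a reweighted estimator, and the observed covariate shift sets the width.

It is natural to ask whether a perfectly calibrated interval of this kind is the best one can do. The CLT does not settle this, because it describes averages of fixed functions, and a procedure may use the covariates in other ways.

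### 1.1 This work: from the strength of the conditional shift to its value

We compare the CLT interval with the shortest valid interval computed from the target covariates. Outcomes and weights are bounded, and the number of target units per cell is a constant $\rho$.

- **A universal lower bound** (Theorem 1). No procedure, for any admissible cells, beats a Gaussian interval whose variance is set by the Fisher information in one cell count.
- **Continuous modifiers** (Theorem 2). If the hidden modifiers have no atoms given the covariates, the CLT interval is optimal for all admissible cells.
- **Modifiers with atoms** (Theorem 3). Under two non-degeneracy conditions, it is suboptimal for all admissible cells. A sum over pairs of target covariates shortens it.
- **The exact limit** (Theorem 4 and Corollary 5). Suppose the covariates are continuous and there are finitely many hidden types with conditional probabilities bounded below. We give cells and an explicit predictor that beat the CLT interval for every $\rho$, and meet the lower bound as $\rho\to\infty$.

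The gains occur even when the covariates are independent of the outcome in the source population.

### 1.2 Scope of the paper

Our procedures may use the source distribution, the cells and the law of the weights. This strengthens the lower bounds, which apply in particular to procedures that have only a source sample. It also means that the upper bounds describe what the model permits and are not ready-made methods. The predictor in Theorem 4 does not use the law of the weights, but it does use the cells. Section 2.1 shows that some such knowledge is necessary.

We assume boundedness where JER assume finite second moments. For modifiers with atoms and fixed $\rho$, we bound the optimal length but do not determine it.

### 1.3 Related work

**Random distribution shift.** The model is due to Jeong and Rothenhäusler (2022), and was developed by Jeong and Rothenhäusler (2024) and Bansak et al. (2024). Two recent optimality results are closest to ours. Jin and Rothenhäusler (2026) minimize the variance over a class of augmented weighting estimators; the minimum retains the full variance of the conditional shift. Zhang and Rothenhäusler (2026) prove optimality among linear adjustments by target summaries. We know of no earlier bound over all procedures in this model.

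**Location estimation.** The sample mean is the best equivariant estimator of location only for Gaussian errors, given at least three observations (Kagan et al., 1965). The normalized variance of the best such estimator tends to the inverse Fisher information (Port and Stone, 1974). Our construction embeds a location problem in the target covariates. The information for counts that we use is that of Kagan (2001). The last step in the proof of Theorem 1 is the standard characteristic-function proof of the convolution theorem of Hájek (1970); see Bickel et al. (1993).

**Inference from aggregated counts.** Our predictor uses ratios of empirical frequencies, following Robbins (1956). Zhang (2005) gives information bounds for sums of unobserved variables. Vardi (1996) uses higher moments of aggregated Poisson counts to recover what their means leave undetermined.

## 2 Motivating Example and Methodological Problem

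### 2.1 Motivating Example: Crossed Cells

This subsection is informal. Let $X$ be uniform on a square, and let the outcome $Y$ be an independent fair coin. Divide the square into a slowly growing number of boxes. In each box, take vertical strips as the cells for $Y=1$, with weights $W_i$. Take horizontal strips as the cells for $Y=0$, with weights $W_j'$.

The target covariate density in column $i$ and row $j$ is proportional to $W_i+W_j'$. The conditional shift in the box is proportional to $\bar W-\bar W'$. Adding a constant to each $W_i$ and subtracting it from each $W'_j$ changes this shift and leaves the covariate distribution intact. This invariance is the source of our lower bound.

However, the column averages are $W_i+\bar W'$ and the row averages are $W'_j+\bar W$. These are two samples from the law of $W$, displaced by exactly the quantity we want. Estimating the displacement by a difference of means gives zero, which is the answer reweighting gives. An efficient location estimator does better unless $W$ is Gaussian, and positive weights are never Gaussian.

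Exchanging the roles of $Y=0$ and $Y=1$ preserves the law of the observed data and negates the conditional shift. So its sign cannot be predicted without some knowledge of the cells.

### 2.2 Notation and Setup

Covariates $X$ and hidden modifiers $U$ take values in standard Borel spaces and have source law $P$. The treatment $T$ is independent of $(X,U)$ and has the same law at both sites. The estimator averages a bounded function $\phi(T,X,U)$, such as the outcome or its inverse-probability-weighted contrast. Write
$$
\phi_P(X)=E_P[\phi\mid X],\qquad \psi=E_P[\phi\mid X,U]-\phi_P(X),\qquad \eta=\phi-E_P[\phi\mid X,U].
$$
Let $v=E_P\psi^2$ and $v_0=E_P\eta^2$, and assume $v>0$.

For each $M$, cells $C_1,\dots,C_M$ partition the space of $(X,U)$. We call this sequence of partitions *admissible* if it meets the two conditions of JER:

- $P(C_m)=1/M$ for all $m$;
- $\sum_m 1_{C_m}E_P[h\mid C_m]\to h$ in $L^2(P)$ for every $h(X,U)\in L^2(P)$.

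The weights $W_m$ are i.i.d. with a fixed law $\nu$ on $[w_0,w_1]\subset(0,\infty)$. They have mean $1$, variance $\sigma^2>0$ and third central moment $\kappa_3$. The target law $Q$ has density $W_m/\bar W$ on $C_m$ with respect to $P$. The conditional shift is $E_Q[\phi-\phi_P(X)]=E_Q\psi$.

Given the weights, $n=\lfloor\rho M\rfloor$ units are drawn independently from $Q$, and only their covariates are observed. Let $\hat E_Q$ denote the average over these units. As in JER, we predict $\hat\theta_Q=\hat E_Q\phi$. With $P$ known, the covariate-adjusted estimator is $\hat\theta_X=\hat E_Q\phi_P(X)$.

### 2.3 Challenge: The Distributional CLT Gives Only an Upper Bound

Without its source sampling term, the CLT of JER reads
$$
\sqrt M(\hat\theta_Q-\hat\theta_X)\Rightarrow N(0,V_{\rm clt}),\qquad V_{\rm clt}=\frac{v_0}{\rho}+v\Big(\sigma^2+\frac1\rho\Big).
$$
Their theorem displays $E[W^2]$ where their proof has $\mathrm{Var}(W)$. We use the latter, and rederive the formula in Appendix A.1.

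Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The *CLT interval* is $\hat\theta_X\pm z\sqrt{V_{\rm clt}/M}$.

Now consider all intervals, possibly randomized, that are computed from the target covariates and contain $\hat\theta_Q$ with probability at least $1-\alpha$. The probability is over both weights and sampling. Define $V_M$ by
$$
\text{infimum of the expected half-length}=z\sqrt{V_M/M}.
$$
The CLT gives $\limsup_M V_M\le V_{\rm clt}$. We ask how much smaller $V_M$ can be.

## 3 The Limits of the Predictive Role

### 3.1 A Lower Bound for Every Partition

For $b\ge0$, let $R$ given $W$ be Poisson with mean $\rho(W+b)$. Let $f$ be the marginal mass function of $R$, with $f(-1)=0$. Define
$$
s(r)=\frac{f(r-1)}{f(r)}-1,\qquad \mathcal I_b(\rho)=\rho^2E[s(R)^2],\qquad \Lambda_b(\rho)=\frac1{\mathcal I_b(\rho)}-\frac b\rho .
$$
Thus $\mathcal I_b(\rho)$ is the Fisher information about a translation of $W$ in one cell count, observed with background intensity $b$.

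**Theorem 1** (Information bound). *In the setting of Section 2.2, for every $P$, every admissible sequence of partitions and every $\rho>0$,*
$$
\liminf_{M\to\infty}V_M\ \ge\ \frac{v_0}\rho+v\,\Lambda_0(\rho).
$$

The proof translates the weights in the direction of $\psi$. Since $E_P[\psi\mid X]=0$, this moves $\hat\theta_Q$ without visibly changing the covariates.

### 3.2 Continuous Modifiers: Only the Strength Is Predictable

Let $\pi(x,u)=P(U=u\mid X=x)$.

**Theorem 2** (Optimality of the CLT interval). *Suppose the law of $U$ given $X$ almost surely has no atoms. Then $V_M\to V_{\rm clt}$ for every admissible sequence of partitions and every $\rho>0$.*

The hypothesis holds whenever the covariates are categorical, since admissibility forces $P$ to have no atoms. It also holds if $U$ includes an independent continuous noise variable. In these cases the theorem supports the suggestion of Jin and Rothenhäusler (2026) to regard the partition as a device and the CLT as the content of the model. The next section shows that the partition can matter otherwise.

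## 4 Effect Generalization by Predicting the Signed Shift

### 4.1 Modifiers with Atoms: Every Partition Allows a Gain

**Theorem 3** (Suboptimality of the CLT interval). *Suppose that $E_P[\psi\,\pi(X,U)\mid X]$ is not almost surely zero and that $\rho\kappa_3+2\sigma^2\ne0$. Then $\limsup_M V_M<V_{\rm clt}$ for every admissible sequence of partitions.*

The second condition excludes at most one value of $\rho$, and none if $\kappa_3\ge0$. To read the first, take a binary outcome $\phi=Y=U$ with $p=P(Y=1\mid X)$. Then
$$E_P[\psi\pi\mid X]=p(1-p)(2p-1),$$
so the condition fails only if $p\in\{0,\tfrac12,1\}$ almost surely. The theorem covers ordinary quantile cells as well as the crossed cells of Section 2.1.

The shorter interval moves its center by a multiple of a centered pair statistic. Put
$$
\psi_m=E_P[\psi\mid C_m],\qquad p_m(x)=P(C_m\mid X=x).
$$
The statistic is
$$
\Pi=\sum_{i\ne j}\Psi(X_i,X_j),\qquad \Psi(x,x')=\sum_m\psi_m\Big(p_m(x)-\frac1M\Big)\Big(p_m(x')-\frac1M\Big). \tag{1}
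$$

### 4.2 Constructing the Cells and the Predictor

**Assumption 1.** The law of $X$ has no atoms, and $U\in\{1,\dots,k\}$. For some $b<\infty$, $P(U=u\mid X)\ge1/(1+b)$ almost surely for all $u$.

**Cells.** After a measure isomorphism, we may take $X$ uniform on $[0,1]$. Divide $[0,1]$ into $d=\lceil\log M\rceil$ equal intervals $A$, called strata. A *group* $\gamma=(A,u)$ is the event $\{X\in A,\,U=u\}$. Its probability satisfies $P_\gamma\ge1/\{(1+b)d\}$.

By Lyapunov's convexity theorem, any set can be halved simultaneously under finitely many finite measures without atoms. In each stratum, apply this repeatedly to the $k$ measures $P(X\in\cdot\mid\gamma)$. This gives functions of $X$ that are independent fair bits given each group. Dealing the bits into $k$ binary expansions gives functions $\xi_1(X),\dots,\xi_k(X)$ that are independent and uniform on $[0,1]$ given each group.

For $\gamma=(A,u)$ and $1\le j\le\lfloor MP_\gamma\rfloor$, define the *strip*
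$$
\{x\in A:\ j-1\le MP_\gamma\,\xi_u(x)<j\}.
$$
Its intersection with $\{U=u\}$ has mass $1/M$ and is called a *regular cell*. The remaining mass is a multiple of $1/M$ below $kd/M$. We cut it into cells of mass $1/M$ determined by $(A,U,\xi_U)$.

These *crossed partitions* are admissible. Indeed, continuous functions of $(x,u)$ are uniformly approximated by functions constant on groups, and the regular cells refine the groups and have total mass tending to one. The partitions depend only on $P$.

**Predictor.** For a regular cell $m$ in group $\gamma$, let $\psi_m^\circ=E_P[\psi\mid\gamma]$. Set $\beta=\rho b$ and $\beta_\gamma=\rho\{1/(dP_\gamma)-1\}\le\beta$. Let $R_m$ be the number of target covariates in the strip of cell $m$, plus an independent Poisson variable of mean $\beta-\beta_\gamma$. The added noise equalizes the background across groups.

Let $\hat f$ be the empirical mass function of the $R_m$, and put $\hat s(r)=\hat f(r-1)/\hat f(r)-1$. For a fixed cutoff $L$, define
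$$
\hat g(r)=\frac{\hat s(r)1\{r\le L\}}{\sum_{j\le L}\hat f(j)\hat s(j)^2},\qquad 
\hat\Delta=\frac1n\sum_{m\text{ regular}}\psi_m^\circ\{R_m-\hat g(R_m)\}. \tag{2}
$$
Set $\hat g=0$ if a denominator vanishes.

**Theorem 4** (Predicting the conditional shift). *Under Assumption 1, with the crossed partitions, for every $\rho>0$ and every fixed $L$,*
$$
\sqrt M(\hat\theta_Q-\hat\theta_X-\hat\Delta)\Rightarrow N\Big(0,\ \frac{v_0}\rho+v\,\Lambda_{b,L}(\rho)\Big),
$$
*where $\Lambda_{b,L}(\rho)\to\Lambda_b(\rho)$ as $L\to\infty$. Moreover,*
$$
\limsup_{M\to\infty}V_M\ \le\ \frac{v_0}\rho+v\,\Lambda_b(\rho)\ <\ V_{\rm clt}.
$$

### 4.3 The Largest Possible Improvement

Let $V^*(\rho)$ be the infimum of $\limsup_M V_M$ over admissible sequences of partitions. If $W$ has an absolutely continuous density $\omega$ on $\mathbb R$, let $I(W)=\int\omega'^2/\omega$. Otherwise let $I(W)=\infty$.

**Corollary 5** (Exact limit). *Under Assumption 1, the following hold as $\rho\to\infty$. The crossed partitions achieve all the upper bounds.*

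*(i) $V^*(\rho)\to v/I(W)$. Hence the best ratio of lengths satisfies*
$$
\sqrt{V^*(\rho)/V_{\rm clt}}\ \longrightarrow\ \{\sigma^2I(W)\}^{-1/2}<1 .
$$

*(ii) If $W$ is uniform on an interval, then $V^*(\rho)\asymp\rho^{-1/2}$.*

*(iii) If $W$ takes finitely many values, then*
$$
v_0+\frac v{E[1/W]}\le\liminf\rho V^*(\rho)\le\limsup\rho V^*(\rho)\le v_0+v\Big(\frac1{E[1/(W+b)]}-b\Big)<v_0+v .
$$

The CLT length stays of order $M^{-1/2}$ however large $\rho$ is. In the same iterated limit, the optimal length has order $(Mn)^{-1/4}$ in case (ii) and $n^{-1/2}$ in case (iii).

The constant $v_0+v$ is the value of $\rho V_{\rm clt}$ when there is no shift. So in case (iii), for large $\rho$, the target estimate is easier to predict than it would be without any shift. For example, take the fair coin of Section 2.1, with $W$ equally likely to be $1/2$ or $3/2$. Then $\rho V_{\rm clt}/v=1+\rho/4$, while all limit points of $\rho V^*(\rho)/v$ lie in $[3/4,\,7/8]$.

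When $I(W)=\infty$, the predictor recovers the conditional shift itself. We have $\sqrt M E_Q\psi\Rightarrow N(0,v\sigma^2)$, and $\sqrt M(\hat\theta_Q-\hat\theta_X-E_Q\psi)$ has second moment $O(1/\rho)$. Theorem 4 and the limit $\Lambda_b(\rho)\to0$, proved in Appendix A.6, therefore give
$$
\hat\Delta/E_Q\psi\to1\quad\text{in probability}
$$
as $M\to\infty$, then $L\to\infty$, then $\rho\to\infty$.

## 5 Discussion

The distributional CLT is the same for all admissible partitions and for all weight laws of a given variance. The shortest prediction interval is not. With continuous modifiers, calibrating the strength of the shift is asymptotically all that can be done. With discrete modifiers, the covariates can also reveal part of its value, up to a limit set by the Fisher information of the weights.

Two questions remain open. The first is the exact value of $V^*(\rho)$ at fixed $\rho$ under Assumption 1. The second is whether fully observed auxiliary sites, which JER use for calibration, can replace knowledge of the cells, for instance by supplying an estimate of the kernel in (1).

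## A Technical details and proofs

Constants $C$ and implied constants do not depend on $M$. Outside Appendix A.6, they may depend on $\rho$ and on the fixed parameter $t$ used below. Norms of functions are $L^2(P)$ norms.

We use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) in the following form. Suppose a statistic and a likelihood ratio converge jointly under the null to $(\Xi,\mathcal L)$, with $E\mathcal L=1$. Then under the alternative, the statistic converges to the law $E[1\{\Xi\in\cdot\}\mathcal L]$.

### A.1 Preliminaries

Define
$$
\bar\psi=\sum_m\psi_m1_{C_m},\qquad e=\sum_m\psi_mp_m,\qquad K_{mm'}=M\,E_P[p_m(X)p_{m'}(X)].
$$
The matrix $K$ is symmetric and doubly stochastic. Since $e=E_P[\bar\psi-\psi\mid X]$, admissibility gives
$$
\sum_m\psi_m=0,\qquad \frac1M\sum_m\psi_m^2\to v,\qquad \|e\|\to0 .
$$

**Lemma A.** *We have $\operatorname{tr}K/M\to E_P\pi(X,U)$. For every bounded $\chi$,*
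$$
E_P\Big[\chi(X)\sum_m\psi_mp_m(X)^2\Big]\to E_P[\chi(X)\,\psi\,\pi(X,U)].
$$

*Proof.* Let $U'$ be an independent copy of $U$ given $X$. Let $\mathcal E$ be the event that $(X,U)$ and $(X,U')$ lie in the same cell. The two left sides are $P(\mathcal E)$ and $E[\chi(X)\bar\psi(X,U)1_{\mathcal E}]$. Since $\{U=U'\}\subset\mathcal E$, it suffices to show that $P(\mathcal E,\,U\ne U')\to0$.

Embed the space of $U$ in $[0,1]$, and let $\bar u$ be the cell average of $U$. On $\mathcal E$,
$$|U-U'|\le|U-\bar u(X,U)|+|U'-\bar u(X,U')|.$$
The right side tends to zero in $L^2$. Hence $\limsup P(\mathcal E,\,U\neq U')\le P(0<|U-U'|\le\varepsilon)$ for every $\varepsilon>0$. Let $\varepsilon\downarrow0$. ∎

**Decomposition.** For a centered $h(X,U)$, we have $E_Qh=\sum_m(W_m-1)E_P[h\mid C_m]/\sum_mW_m$ and $\mathrm{Var}_Q\,h\le(w_1/w_0)\|h\|^2$. So for any $h(X,U)\in L^2(P)$,
$$
E(\hat E_Qh-E_Ph)^2\le C\,\mathrm{Var}_P(h)/M. \tag{3}
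$$
Applying this to $\psi-\bar\psi$ gives
$$
\sqrt M(\hat\theta_Q-\hat\theta_X)=S_M+H_M+o_P(1),\qquad S_M=\sqrt M\hat E_Q\bar\psi,\quad H_M=\sqrt M\hat E_Q\eta .
$$
Given the weights and all $(X_i,U_i)$, the terms of $H_M$ are independent, bounded and centered. By (3), their average conditional variance tends to $v_0$. Hence $H_M\Rightarrow H\sim N(0,v_0/\rho)$. In any joint limit, $H$ is independent of all statistics of the weights, the $(X_i,U_i)$ and auxiliary randomization.

**Poissonization.** Let $\rho_M=\rho+M^{-1/3}$. Extend the target sample to an infinite sequence and keep its first $N$ units. Here, given the weights, $N$ is an independent Poisson variable of mean $\rho_M\sum_mW_m$.

The cell counts $N_m$ are then conditionally independent Poisson variables of means $\rho_MW_m$. Given the weights, the covariates form a Poisson process with intensity $\rho_MMq\,dP_X$, where
$$q=\sum_mW_mp_m\in[w_0,w_1].$$

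We have $N-n=M^{2/3}+O_P(\sqrt M)$. So, with probability tending to one, any procedure can be run on $n$ randomly ordered points of this process. Since $E_Q\bar\psi=O_P(M^{-1/2})$, the extra units add $O_P(M^{1/3})$ to $\sum_i\bar\psi(X_i,U_i)$. Therefore
$$
S_M=S_M'+o_P(1),\qquad S'_M=\frac1{\rho\sqrt M}\sum_m\psi_mN_m .
$$
The $N_m$ are unconditionally i.i.d., so Lyapunov's CLT gives $S_M\Rightarrow N(0,\tau^2)$ with $\tau^2=v(\sigma^2+1/\rho)$. This proves the formula for $V_{\rm clt}$.

Let $\mathcal L_a$ be the likelihood ratio of a Poisson process of intensity $\lambda+a$ to one of intensity $\lambda$. The exponential formula for Poisson processes gives
$$
E_\lambda[\mathcal L_a\mathcal L_{a'}]=\exp\int aa'/\lambda. \tag{4}
$$
In particular, their total variation distance tends to zero if $\int a^2/\lambda\to0$.

**From convolution to length.** Write an interval as $\hat\theta_X+(c_M\pm\ell_M)/\sqrt M$.

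**Lemma B.** *Let $V>0$. Suppose that for all procedures with $(c_M,\ell_M)$ uniformly bounded, every subsequential limit in law of $(S_M-c_M,\ell_M)$ has the form $(D+G,\ell)$, with $G\sim N(0,V)$ independent of $(D,\ell)$. Then $\liminf V_M\ge V+v_0/\rho$.*

*Proof.* Take valid intervals with $E\ell_M\le z\sqrt{V_M}+1/M$, along a subsequence attaining $\liminf V_M$. Project both normalized endpoints onto $[-a,a]$. This does not increase the length. It lowers the limiting coverage by at most $\varepsilon_a=P(|N(0,V_{\rm clt})|>a)$.

Pass to a further subsequence with a joint limit, and let $V'=V+v_0/\rho$. Among intervals of a given length, a centered normal law gives the most mass to the centered one. This and Jensen's inequality give
$$
1-\alpha-\varepsilon_a\le P(|D+G+H|\le\ell)\le E[2\Phi(\ell/\sqrt{V'})-1]\le2\Phi(E\ell/\sqrt{V'})-1 .
$$
Now use $E\ell\le z\sqrt{\liminf V_M}$ and let $a\to\infty$. ∎

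**A tilted model.** Fix $t\in\mathbb R$ and take $M$ large. Under $\mathbb P^t$, the $W_m$ are independent with laws
$$\{1+t\psi_m(w-1)/\sqrt M\}\,\nu(dw),$$
and the $n$ units are drawn using the weights $\tilde W_m=W_m\{1+t\psi_m/(\rho\sqrt M)\}$. Thus $\mathbb P^0$ is the original model.

**Lemma C.** *For the joint law of weights and units, $\log(d\mathbb P^t/d\mathbb P^0)=tS_M-t^2\tau^2/2+o_P(1)$ under $\mathbb P^0$.*

*Proof.* The log likelihood ratio is
$$
\sum_m\log\Big(1+\frac{t\psi_m(W_m-1)}{\sqrt M}\Big)+\sum_{i\le n}\log\Big(1+\frac{t\bar\psi(X_i,U_i)}{\rho\sqrt M}\Big)-n\log\Big(1+\frac{tE_Q\bar\psi}{\rho\sqrt M}\Big).
$$
Let $J=M^{-1/2}\sum_m\psi_m(W_m-1)$. Up to $o_P(1)$, the three terms are $tJ-t^2v\sigma^2/2$, then $tS_M-t^2v/(2\rho)$, and $-tJ$. ∎

### A.2 Proof of Theorem 1

Work in the Poissonized model. Let $\mathbb P_t$ be the law of the units when each $W_m$ is replaced by $W_m+t\psi_m/\sqrt M$. This translation is distinct from the tilt $\mathbb P^t$.

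*Step 1: the target moves and the covariates do not.* We couple $\mathbb P_t$ and $\mathbb P_0$ using the same $W$. Under $\mathbb P_t$, the function $q$ becomes $q_t=q+te/\sqrt M$. The quantity $\int a^2/\lambda$ in (4) is at most $\rho_Mt^2\|e\|^2/w_0\to0$. So the covariate processes can be made equal with probability tending to one.

Given the weights and covariates, the cell labels are independent. At a point $x$, their probabilities in the two models are
$$
\frac{W_mp_m(x)}{q(x)}\qquad\text{and}\qquad\frac{(W_m+t\psi_m/\sqrt M)p_m(x)}{q_t(x)} .
$$
These differ by $O(M^{-1/2})$ in total variation. Couple them maximally, independently across points. The difference between the two values of $S_M'$ then has conditional variance $O(NM^{-3/2})=o_P(1)$.

Let $\mu_0(x)$ be the mean of $\psi_m$ under the first label distribution. The conditional mean of the difference is
$$
\frac t{\rho M}\sum_{i\le N}\frac{\sum_m\psi_m^2p_m(X_i)-\mu_0(X_i)e(X_i)}{q_t(X_i)} .
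$$
Under $\mathbb P_0$ and given $W$, this Poisson sum has mean $tv+o(1)$ and variance $O(1/M)$. So in the coupling, the two procedures agree with probability tending to one, while $S'_M$ increases by $tv+o_P(1)$.

*Step 2: the likelihood ratio.* Let $f_h$ be the marginal mass function of a Poisson variable of mean $\rho_M(W+h)$. Given the cell counts, the law of the units does not depend on $t$. Hence
$$
\frac{d\mathbb P_t}{d\mathbb P_0}=\prod_m\frac{f_{t\psi_m/\sqrt M}(N_m)}{f_0(N_m)} .
$$
For $|h|\le w_0/2$ and $j\le3$, differentiation gives $|\partial_h^jf_h(r)|\le C(1+r)^jf_h(r)$. Therefore $|\partial_h^j\log f_h(r)|\le C(1+r)^j$.

Each moment of $N_m$ is bounded in $M$. The information at $h=0$ is $\mathcal I_0(\rho_M)$, which tends to $\mathcal I=\mathcal I_0(\rho)$ by dominated convergence. A Taylor expansion and Lyapunov's CLT now give
$$
\log\frac{d\mathbb P_t}{d\mathbb P_0}=tZ_M-\frac{t^2v\mathcal I}2+o_P(1),\qquad Z_M\Rightarrow N(0,v\mathcal I),
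$$
where $Z_M$ does not depend on $t$.

*Step 3: convolution.* Take a procedure with bounded $(c_M,\ell_M)$. Any subsequence has a further one along which $(Z_M,S_M'-c_M,\ell_M)\Rightarrow(Z,\Xi,\ell)$ under $\mathbb P_0$. Step 1 and Le Cam's third lemma give, for all real $t,x,y$,
$$
E\big[e^{tZ-t^2v\mathcal I/2}\,e^{ix(\Xi-tv)+iy\ell}\big]=E\big[e^{ix\Xi+iy\ell}\big].
$$
The left side is entire in $t$, so we may set $t=-ix/\mathcal I$. This gives
$$
E\big[e^{ix\Xi+iy\ell}\big]=e^{-x^2v/(2\mathcal I)}\,E\big[e^{ix(\Xi-Z/\mathcal I)+iy\ell}\big].
$$
Lemma B therefore applies with $V=v/\mathcal I=v\Lambda_0(\rho)$. ∎

### A.3 Proof of Theorem 2

By Lemma A, $\operatorname{tr}K=o(M)$. We show that the laws of the covariates under $\mathbb P^t$ and $\mathbb P^0$ are at total variation distance $o(1)$. It suffices to do so for their Poissonized versions, since $N\ge n$ with probability tending to one in both.

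*Step 1: replacing $\tilde W$ by $W$.* Condition on $W$. For this replacement, the quantity $\int a^2/\lambda$ in (4) is at most $C\|\sum_m\psi_mW_mp_m\|^2$. Under $\mathbb P^t$, the $W_m$ are independent and bounded, with means $1+O(M^{-1/2})$. So this bound has expectation at most
$$C(\|e\|^2+1/M+\operatorname{tr}K/M)\to0.$$

*Step 2: removing the tilt of the weights.* Let $h$ be a function of the covariate process with $|h|\le1$. Let $F(w)$ be its expectation when the weight vector is $w$. Let $\bar F(t)$ be the average of $F$ under the weight laws tilted by $t$.

Take an independent $W^*$ with density $E[(W-1)1\{W>y\}]/\sigma^2$ on $[w_0,w_1]$. It satisfies the zero-bias identity $E[(W-1)g(W)]=\sigma^2Eg'(W^*)$ for continuously differentiable $g$ (Goldstein and Reinert, 1997). Differentiating the product measure and applying this identity to each coordinate gives
$$
\bar F'(t)=\sigma^2\,E\Big[\frac1{\sqrt M}\sum_m\psi_m\,\partial_mF(W^{(m)})\Big], \tag{5}
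$$
where $W^{(m)}$ is the tilted weight vector with its $m$th entry replaced by $W^*$.

Condition on $W=w$ and on $W^*$, and put $y_m=W^*-w_m$. Let $\mathcal L_m(y)$ be the likelihood ratio of the covariate process when $w_m$ is increased by $y$. Then $\partial_mF(W^{(m)})=E_w[h\,\mathcal L'_m(y_m)]$. By (4),
$$
E_w[\mathcal L_m(y)\mathcal L_{m'}(y')]=e^{yy'\Sigma_{mm'}},\qquad \Sigma_{mm'}=\rho_MM\,E_P[p_mp_{m'}/q]\in[0,\,CK_{mm'}].
$$
Differentiate in $y$ and $y'$. Since $y_m$ and $K_{mm'}$ are bounded, we obtain
$$E_w[\mathcal L'_m(y_m)\mathcal L'_{m'}(y_{m'})]=\Sigma_{mm'}+O(K_{mm'}^2).$$
By Cauchy–Schwarz, the square of the bracket in (5) is at most
$$
\frac1M\sum_{m,m'}\psi_m\psi_{m'}\Sigma_{mm'}+\frac CM\operatorname{tr}K^2\ \le\ \frac{\rho_M}{w_0}\|e\|^2+\frac CM\operatorname{tr}K\ \to\ 0 .
$$
Here $\operatorname{tr}K^2\le\operatorname{tr}K$ because $K$ is a stochastic Gram matrix, so its eigenvalues lie in $[0,1]$. The bound is uniform in $h$ and in the tilt. Integrating (5) from $0$ to $t$ proves the claim on total variation.

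*Step 3: independence.* For a procedure with bounded $(c_M,\ell_M)$, let $(S,c,\ell)$ be a subsequential limit of $(S_M,c_M,\ell_M)$. By Lemma C and Le Cam's third lemma,
$$E[g(c,\ell)e^{tS-t^2\tau^2/2}]=Eg(c,\ell)$$
for all bounded continuous $g$ and all real $t$. Analytic continuation to imaginary $t$ shows that $S$ is independent of $(c,\ell)$. Lemma B with $V=\tau^2$ gives $\liminf V_M\ge V_{\rm clt}$. The CLT gives the reverse inequality. ∎

### A.4 Proof of Theorem 3

*Step 1: the kernel cannot vanish.* Put
$$
a_M=\frac1M\sum_{m,m'}\psi_m\psi_{m'}K_{mm'}^2=M\Big\|\sum_m\psi_m\,p_m\otimes p_m\Big\|^2_{L^2(P_X\otimes P_X)} .
$$
Since $K$ is stochastic, $a_M\le C$. Let $\chi$ be the sign of $E_P[\psi\pi\mid X]$. Consider the operator on $L^2(P_X)$ with kernel $\chi(x)\sum_m\psi_mp_m(x)p_m(x')$. It has rank at most $M$ and squared Hilbert–Schmidt norm at most $a_M/M$. Its squared trace is therefore at most $a_M$. The trace equals $E_P[\chi\sum_m\psi_mp_m^2]$, so Lemma A gives
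$$
\liminf a_M\ge\big(E_P\big|E_P[\psi\pi\mid X]\big|\big)^2>0. \tag{6}
$$

*Step 2: moments of the pair statistic.* Work under $\mathbb P^t$, and let $Q$ denote the target law with weights $\tilde W$. The variables $\epsilon_m=\tilde W_m-1$ are independent and bounded, with
$$
E\epsilon_m=\frac{t\psi_m}{\sqrt M}\Big(\sigma^2+\frac1\rho\Big)+O\Big(\frac1M\Big),\qquad 
\mathrm{Var}\,\epsilon_m=\sigma^2+\frac{t\psi_m}{\sqrt M}\Big(\kappa_3+\frac{2\sigma^2}\rho\Big)+O\Big(\frac1M\Big).
$$
Their average satisfies $E\bar\epsilon=O(1/M)$, because $\sum_m\psi_m=0$, and $E\bar\epsilon^4=O(M^{-2})$. Also,
$$
E_Qp_m-\frac1M=\frac{(K\epsilon)_m-\bar\epsilon}{M(1+\bar\epsilon)}=O(1/M).
$$
Hence $\sup_x|E_Q\Psi(x,X)|=O(1/M)$. The kernel $\Psi$ is an orthogonal projection of $\sum_m\psi_mp_m\otimes p_m$, and $dQ/dP$ is bounded. So $E_{Q\otimes Q}\Psi^2=O(1/M)$. The variance formula for U-statistics gives
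$$\mathrm{Var}(\Pi\mid W)=O(n^3/M^2+n^2/M)=O(M).$$

Let $\Omega=K\,\mathrm{diag}(\psi_1,\dots,\psi_M)\,K$. It has bounded operator norm, and $\sum_m\psi_m\Omega_{mm}=Ma_M$. Therefore
$$
E[\epsilon^\top\Omega\epsilon]=\sigma^2\operatorname{tr}\Omega+t\Big(\kappa_3+\frac{2\sigma^2}\rho\Big)a_M\sqrt M+O(1),\qquad \mathrm{Var}(\epsilon^\top\Omega\epsilon)=O(M).
$$
Using $\sum_m\psi_m=0$ again,
$$
\frac{M^2}{n(n-1)}E[\Pi\mid W]=\frac{\epsilon^\top\Omega\epsilon-2\bar\epsilon\sum_m\psi_m(K\epsilon)_m}{(1+\bar\epsilon)^2}
=\epsilon^\top\Omega\epsilon-2\bar\epsilon\,\sigma^2\operatorname{tr}\Omega+r_M,
$$
where
$$
|r_M|\le C\Big(|\bar\epsilon|\,\big|\epsilon^\top\Omega\epsilon-\sigma^2\operatorname{tr}\Omega\big|+|\bar\epsilon|\,\Big|\sum_m\psi_m(K\epsilon)_m\Big|+M\bar\epsilon^2\Big).
$$
Both factors multiplying $|\bar\epsilon|$ are bounded by $CM$ and have second moment $O(M)$. So $E|r_M|=O(1)$ and $Er_M^2=O(M)$.

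Set $\Pi_M=(\Pi-E^0\Pi)/\sqrt M$. We have shown that, for every fixed $t$,
$$
E^t\Pi_M=t\rho(\rho\kappa_3+2\sigma^2)a_M+o(1),\qquad E^t\Pi_M^2=O(1). \tag{7}
$$

*Step 3: linear regression in the limit.* Choose a subsequence along which $V_M$ tends to its limit superior, $\rho(\rho\kappa_3+2\sigma^2)a_M\to\zeta$, and $(S_M,H_M,\Pi_M)\Rightarrow(S,H,\Pi_\infty)$. By (6), $\zeta\ne0$. Changing the sign of $\Pi$ if necessary, assume $\zeta>0$.

By (7), $\Pi_M$ is uniformly integrable under $\mathbb P^t$. Lemma C and Le Cam's third lemma therefore give
$$E[\Pi_\infty e^{tS-t^2\tau^2/2}]=\zeta t\quad\text{for all }t.$$
Uniqueness of Laplace transforms yields $E[\Pi_\infty\mid S]=\zeta S/\tau^2$. Let $Z=S+H\sim N(0,V_{\rm clt})$. Since $H$ is independent of $(S,\Pi_\infty)$, we obtain $E[\Pi_\infty\mid Z]=\zeta Z/V_{\rm clt}$.

*Step 4: a shorter interval.* Let $G$ be an independent standard normal variable. Use the center $c_M=\varepsilon\Pi_M+\delta G$, with $\delta^2=\varepsilon\zeta$, and the half-length $\ell=z\sqrt{V_{\rm clt}}$. The limiting coverage is $EF_\delta(Z-\varepsilon\Pi_\infty)$, where $F_\delta(y)=P(|y-\delta G|\le\ell)$.

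Expand $F_\delta$ around $Z$, and write $\varphi=\Phi'$. As $\varepsilon\downarrow0$, the first two terms are
$$
EF_\delta(Z)=2\Phi\Big(\frac{\ell}{\sqrt{V_{\rm clt}+\delta^2}}\Big)-1=1-\alpha-\frac{\varepsilon\zeta z\varphi(z)}{V_{\rm clt}}+o(\varepsilon),
$$
$$
-\varepsilon E[\Pi_\infty F'_\delta(Z)]=-\frac{\varepsilon\zeta}{V_{\rm clt}}E[ZF_\delta'(Z)]=\frac{2\varepsilon\zeta z\varphi(z)}{V_{\rm clt}}+o(\varepsilon).
$$
The remainder is at most
$$
\frac\varepsilon{2\zeta}\,E\Big[\Pi_\infty^2\sup_{|y-Z|\le\varepsilon|\Pi_\infty|}\delta^2|F''_\delta(y)|\Big].
$$
The function $\delta^2F''_\delta$ is uniformly bounded, and tends to zero uniformly outside any neighborhood of $\pm\ell$. Also $E\Pi_\infty^2<\infty$ and $P(|Z|=\ell)=0$. By dominated convergence, the remainder is $o(\varepsilon)$.

For a small fixed $\varepsilon$, the limiting coverage therefore exceeds $1-\alpha$. By continuity, it still does after $\ell$ is slightly reduced. Hence $\limsup V_M<V_{\rm clt}$. ∎

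### A.5 Proof of Theorem 4

Summation by parts gives, for $g$ of at most linear growth,
$$
E[g(R)s(R)]=E[g(R+1)-g(R)]. \tag{8}
$$
Below, sums over $m$ run over regular cells unless stated otherwise. Let $N_m$ now count those of the $n$ units that lie in cell $m$, and let $B_m=R_m-N_m$.

The step function with values $\psi_m^\circ$ on regular cells and zero elsewhere tends to $\psi$ in $L^2(P)$. Also $\sum_m\psi_m^\circ=O(d)$. By (3),
$$
\sqrt M(\hat\theta_Q-\hat\theta_X-\hat\Delta)=\frac{\sqrt M}n\sum_m\psi^\circ_m\{\hat g(R_m)-B_m\}+H_M+o_P(1). \tag{9}
$$

*Step 1: representation by Poisson processes.* The density $dQ/dP$ depends only on $(A,U,\xi_U)$. Given these variables for all units, the other coordinates $\xi_u$, $u\ne U$, are therefore independent and uniform. This justifies the following construction of the counts.

Given the weights, take independent Poisson processes $N_m(\cdot)$ of rates $W_m$, one for each of the $M$ cells. Mark each jump with a draw of $(A,U,\xi_U)$ from $P(\cdot\mid C_m)$. Let $\hat\rho$ be the time of the $n$th jump overall. For $\gamma=(A,u)$, let $n_\gamma$ count those of the first $n$ marks with stratum $A$ and $U\ne u$.

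For each group, take an independent Poisson process of rate $MP_\gamma$ with marks uniform on $[0,MP_\gamma]$. If $m$ is the $j$th cell of the group, let $B_m(\cdot)$ count the marks in $[j-1,j)$. Thus the $B_m(\cdot)$ are independent processes of rate one. Let $\hat\beta_\gamma$ be the time of the group's $n_\gamma$th jump after time $\beta-\beta_\gamma$, or that time itself if $n_\gamma=0$. The jumps before $\beta-\beta_\gamma$ supply the added noise. The array $(N_m,B_m)_m$ then has the law of $(N_m(\hat\rho),B_m(\hat\beta_\gamma))_m$.

By (3), $n_\gamma$ differs from $\rho M(1/d-P_\gamma)=\beta_\gamma MP_\gamma$ by $O(\sqrt M)$ in $L^2$. The waiting times have gamma distributions, so
$$E(\hat\rho-\rho)^2=O(1/M),\qquad E(\hat\beta_\gamma-\beta)^2=O(d^2/M).$$
Put $\delta=M^{-9/20}$. With probability tending to one, $|\hat\rho-\rho|\le\delta$ and $\max_\gamma|\hat\beta_\gamma-\beta|\le\delta$.

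The pairs $(N'_m,B'_m)=(N_m(\rho),B_m(\beta))$ are i.i.d., and $N'_m+B'_m$ has the law of $R$.

*Step 2: removing the random times.* Let $F(N,B)$ be either $B$ or $1\{N+B\ge r\}$. The function $\mu(x,y)=EF(N_m(x),B_m(y))$ is smooth near $(\rho,\beta)$. Define
$$Y_\gamma(x,y)=\sum_{m\in\gamma}\{F(N_m(x),B_m(y))-\mu(x,y)\}.$$

Cover the square $|x-\rho|,|y-\beta|\le\delta$ by a grid of mesh $M^{-11/20}$, which has $O(M^{1/5})$ points. At each grid point, $Y_\gamma(x,y)-Y_\gamma(\rho,\beta)$ is centered with variance $O(M\delta)$. Its expected maximum modulus over the grid is thus $O(M^{3/8})$. Since $F$ is nondecreasing in both arguments, bracketing between grid points adds at most $O(M\cdot M^{-11/20})$. So the expected supremum over the square is $O(M^{9/20})$.

Now sum over the $kd$ groups. For bounded coefficients $u_m$ that are constant within groups, we obtain
$$
\sum_mu_mF(N_m,B_m)=\sum_mu_mF(N'_m,B'_m)+\sum_\gamma\sum_{m\in\gamma}u_m\{\mu(\hat\rho,\hat\beta_\gamma)-\mu(\rho,\beta)\}+o_P(\sqrt M). \tag{10}
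$$
By linearity, (10) holds for finite linear combinations of such $F$.

*Step 3: estimating the score.* Take $F=1\{N+B=r\}$. The middle term of (10) is $O_P(M\delta)$. The choices $u_m=1$ and $u_m=\psi_m^\circ$ give
$$\hat f(r)-f(r)=O_P(\delta),\qquad \sum_m\psi_m^\circ1\{R_m=r\}=O_P(M\delta).$$
Define $g$ as $\hat g$ is defined in (2), with $f$ in place of $\hat f$. Since $f(r)>0$ for all $r\ge0$, we have $\hat g-g=O_P(\delta)$. Replacing $\hat g$ by $g$ changes the sum in (9) by $O_P(M\delta^2)=o_P(\sqrt M)$.

*Step 4: the limit law.* Take $F=g(N+B)-B$ and $u_m=\psi_m^\circ$. By (8) and the normalization of $g$, we have $E[g(R+1)-g(R)]=1$. Hence $\partial_y\mu(\rho,\beta)=0$. The term linear in $\hat\rho-\rho$ is multiplied by $\sum_m\psi_m^\circ=O(d)$. So the middle term of (10) is $O_P(d\delta+M\delta^2)=o_P(\sqrt M)$.

The Poisson covariance identity gives
$$\mathrm{Cov}(g(N'_m+B'_m),B'_m)=\beta\,E[g(R+1)-g(R)]=\beta.$$
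Thus $\mathrm{Var}\,F(N'_m,B'_m)=\mathrm{Var}\,g(R)-\beta$. Lyapunov's CLT in (9), with the asymptotic independence of $H_M$, proves the stated limit with
$$
\Lambda_{b,L}(\rho)=\{\mathrm{Var}\,g(R)-\beta\}/\rho^2 .
$$
As $L\to\infty$, $g(R)\to s(R)/E[s(R)^2]$ in $L^2$. Since $Es(R)=0$, this gives $\Lambda_{b,L}\to\Lambda_b$. Slightly widened Gaussian intervals around $\hat\theta_X+\hat\Delta$ then give the bound on $\limsup V_M$.

*Step 5: strict improvement.* By (8), $E[(R-ER)s(R)]=1$. Cauchy–Schwarz gives
$$1/E[s(R)^2]\le\mathrm{Var}\,R=\rho(1+b)+\rho^2\sigma^2,$$
which is $\Lambda_b\le\sigma^2+1/\rho$. Equality would force $s(r)=(r-ER)/\mathrm{Var}\,R$ for all $r$. Since $s(0)=-1$, this would give $\mathrm{Var}\,R=ER$, contradicting $\sigma^2>0$. ∎

### A.6 Proof of Corollary 5

Theorems 1 and 4 give
$$
v_0/\rho+v\Lambda_0(\rho)\le V^*(\rho)\le v_0/\rho+v\Lambda_b(\rho).
$$
It therefore suffices to study $\mathcal I_b(\rho)$ for each fixed $b\ge0$. Here constants do not depend on $\rho$.

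Let $\lambda=\rho(W+b)$. Direct calculation gives $s(R)=E[(R-\lambda)/\lambda\mid R]$. If $I(W)<\infty$, integration by parts also gives $\rho s(R)=-E[(\omega'/\omega)(W)\mid R]$. Hence
$$
\mathcal I_b(\rho)\le\rho\,E[1/(W+b)],\qquad \mathcal I_b(\rho)\le I(W). \tag{11}
$$
In the other direction, (8) and Cauchy–Schwarz give
$$
\mathcal I_b(\rho)\ge\rho^2\{E[g(R+1)-g(R)]\}^2\big/E[g(R)^2]. \tag{12}
$$

*(i)* Huber (1964) shows that $I(W)$, finite or not, is the supremum of $\{E\chi'(W)\}^2/E\chi(W)^2$. The supremum runs over compactly supported $C^1$ functions $\chi$ with $E\chi(W)^2>0$.

For such a $\chi$, take $g(r)=\chi(r/\rho-b)$ in (12). Since $R/\rho-b\to W$ in probability, the right side tends to this ratio. Together with (11), this gives $\mathcal I_b(\rho)\to I(W)$, and so $\Lambda_b(\rho)\to1/I(W)$. Finally, the Cramér–Rao inequality $\sigma^2I(W)\ge1$ is strict because $W$ is not Gaussian.

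*(ii)* We show that $\mathcal I_b(\rho)\asymp\sqrt\rho$. Let $\chi$ be the trapezoid on the support of $W$ that rises from $0$ to $1$ within distance $\varepsilon$ of each endpoint. Split the uniform density using the factors $\chi^2$ and $1-\chi^2$. After normalization, the first component has Fisher information $O(1/\varepsilon)$. The second has mixing weight $O(\varepsilon)$.

The information $\mathcal I_b$ is convex in the law of $W$. Applying one bound from (11) to each component gives $\mathcal I_b(\rho)\le C(1/\varepsilon+\rho\varepsilon)$. Take $\varepsilon=\rho^{-1/2}$.

For the reverse bound, let $[w_0,w_1]$ be the support of $W$. Put $r_0=\lceil\rho(w_0+b)\rceil$ and $h=\lceil\sqrt{18\rho(w_1+b)}\,\rceil$. Take
$$g(r)=-\min\{(r_0+h-r)_+,\,h\},$$
so that $g(r+1)-g(r)=1\{r_0\le r<r_0+h\}$. If $\lambda$ lies in the middle third of $[r_0,r_0+h]$, Chebyshev's inequality gives this event conditional probability at least $1/2$. Hence $E[g(R+1)-g(R)]\ge ch/\rho$ for large $\rho$.

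Splitting at $\lambda=r_0+2h$ and using Chebyshev's inequality again gives $P(R<r_0+h)\le C(h+\rho/h)/\rho$. So $E[g(R)^2]\le Ch^3/\rho$. Now (12) yields $\mathcal I_b(\rho)\ge c\rho/h\ge c'\sqrt\rho$.

*(iii)* Let $\hat\lambda(r)$ be the possible value of $\lambda$ nearest to $r$. These values are separated by at least $c\rho$, so $P(\hat\lambda(R)\ne\lambda)\le Ce^{-c\rho}$. Thus $(R-\lambda)/\lambda$ is within $Ce^{-c\rho}$ in $L^2$ of $(R-\hat\lambda(R))/\hat\lambda(R)$, which is a function of $R$. Its projection $s(R)$ is at least as close. Therefore
$$E[s(R)^2]=E[1/\lambda]-O(e^{-c\rho}),$$
and so
$$
\rho\Lambda_b(\rho)\to\frac1{E[1/(W+b)]}-b .
$$
This limit is below $1$ by Jensen's inequality. Applying it with background $0$ and with background $b$ gives the two bounds. ∎
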